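# Post-disaster Repair Scheduling in Partially Automated Distribution Networks with Tie Switches: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a storm, a utility can shorten an outage by ordering its repairs well and by closing tie switches to route power around the damage. In a radial network, the resulting harm can be approximated within a factor of 2, however few lines carry a switch. We show that with tie switches the degree of automation governs the difficulty of the problem, and we determine this dependence up to lower-order terms. Suppose the switches divide the network into $s$ islands and each damaged island touches at most $\Delta$ switches. For any number of crews, we give a randomized LP-based list scheduling algorithm with ratio $(1+\varepsilon)\min\{\ln\Delta,\ln\ln s\}+O_\varepsilon(1)$. Under standard complexity assumptions, the leading constant 1 is optimal in both terms, even for one crew.

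*Keywords:* Power system resilience, Scheduling, Network reconfiguration, Group soft precedence constraint, Hardness of approximation

## 1. Introduction

A severe storm damages far more distribution lines than the available crews can repair at once. Switches allow service to return in stages, but most lines have none. The unit of restoration is therefore the *island*, a part of the network bounded by switches, which must be fully repaired before it can safely carry power.

Tan, Das, Arabshahi and Kirschen [1] modeled this situation for radial networks and gave a $(2-1/m)$-approximation for $m$ crews. The same bound holds when every line has a switch [2], which suggests that partial automation makes scheduling no harder.

Many networks also have normally open *tie switches*, so that an island can be supplied along several routes. Algorithms for such networks were left to future work in [1]. We ask whether partial automation is still computationally harmless in their presence and, if not, exactly how much it costs.

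### 1.1. Related Work

Detailed restoration models are usually solved by integer programming or heuristics [3]. With one crew and every line separately isolable, our problem becomes network construction [4], also called expanding search, which has a $(2e+\varepsilon)$-approximation [5].

Partial automation moves the repair times from edges to vertices. Guha et al. [6] studied the corresponding single-deadline problem, budgeted node-weighted Steiner tree. Logarithmic approximations are known for it and for its quota version [7, 8, 9]. Combined with the doubling method [10], they give a ratio of $O(\log s)$ for our problem. We know of no better bound that follows from published work. Kortsarz and Nutov [11] proved $\Omega(\log\log n)$ hardness for the budgeted problem.

We use several existing ideas.

- Opening costly vertices and joining the rest by shortest paths goes back at least to Naor, Panigrahi and Singh [12].
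- The rounding closest to ours is that of Koutsoutis et al. [13]. They combine independent sampling with greedy connections to join all $k$ terminals at $O(\log k)$ times the LP cost.
- Lemma 4 uses Sidney's decomposition [14] in its submodular form [15].
- The randomly shifted time scales follow Sitters [16].
- Recursive composition is a standard device in hardness proofs; see for example [17].

### 1.2. Our Results

Section 2 defines the problem. Section 3 gives an algorithm with ratio $(1+\varepsilon)\ln\kappa+O_\varepsilon(1)$, where
$$\kappa=\max\{2,\min\{\Delta,\ln s\}\}.$$
The ratio is constant under full automation and never more than doubly logarithmic. Section 4 proves matching lower bounds of $(1-\varepsilon)\ln\Delta$ and $(1-\varepsilon)\ln\ln s$.

Most of the work goes into the leading constant, since concatenating single-deadline solutions would lose a constant factor. We instead draw one sample of islands that serves many deadlines at once, and we connect it at a cost of lower order. The additive constant is very large, so the result settles approximability rather than offering a practical dispatch rule.

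## 2. Problem Definition

Opening all switches divides the network into $s$ islands, each of which is a tree. The *island graph* $Q$ has a vertex for each island and an edge for each switch. It is connected and may have cycles. Switches operate instantly, and a damaged switch can be modeled as an island of its own.

Each damaged line $j$ needs a positive integer time $p_j$, without interruption, from one of $m$ identical crews. Island $v$ has a weight $\omega_v\ge0$ and a workload $p_v=\sum_{j\in v}p_j$. Its completion time $C_v$ is that of its last repair, or 0 if it is undamaged.

The operator chooses a schedule and a spanning tree $P$ of $Q$, rooted at the source. Switches outside $P$ stay open. As in [1], $P$ acts as a group soft precedence graph: the energization time $E_v$ is the largest $C_u$ on the path of $P$ from the source to $v$. The goal is to minimize the harm $H=\sum_v\omega_vE_v$, whose optimum we denote by $H^*$. When $Q$ is a tree, this is the problem of [1].

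**Proposition 1.** *From any priority list of the islands, one can compute a solution with the following property. If a prefix of the list contains a path from the source to $v$, has workload $\Pi$, and has no repair time exceeding $\pi$, then $E_v\le\Pi/m+\pi$.*

*Proof.* List the lines island by island and give each free crew the next line. All crews are busy until a given line starts, so each island of the prefix is complete by time $\Pi/m+\pi$. Grow $P$ from the source, always attaching a neighboring island of least completion time. Until $v$ is attached, some island of the given path is a candidate. Hence all islands attached up to and including $v$ are complete by time $\Pi/m+\pi$. ∎

For the algorithm, we attach a new undamaged island $r$ to the source island and regard $r$ as the source. We also move each weight to a new undamaged leaf, called a *terminal*. Terminals joined to $r$ through undamaged islands are energized at time 0 by the construction above, so we discard them.

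There are now at most $s$ terminals, and each has $E_t\ge1$ in every solution. There are at most $s$ damaged islands, and each has degree at most $\Delta+2$.

## 3. LP-based list scheduling algorithm

Fix $\varepsilon$ such that $1/\varepsilon\ge8$ is an integer, and let $\lambda_0$ be a large constant. Put
$$\Gamma=2^{1/\varepsilon},\quad b=2\Gamma+3,\quad \lambda=\lambda_0+\frac{\ln\kappa}{1-2\varepsilon},\quad \mu=\sqrt\lambda,\quad q=e^{-(1-2\varepsilon)\lambda}.$$
In this section, $O(\cdot)$ hides factors that depend only on $\varepsilon$. We write $o(1)$ for a quantity that tends to 0 as $\lambda_0\to\infty$ with $\varepsilon$ fixed, uniformly over all instances. In particular, $\kappa q=o(1)$.

A *sample with rates* $\nu_v$ contains each vertex $v$ independently with probability $1-e^{-\nu_v}\le\nu_v$.

### 3.1. The relaxation

For a deadline $\tau$, let $Q_\tau$ be the subgraph induced by the islands that lie on a path from $r$ with workload at most $m\tau$ and no repair time exceeding $\tau$. A vector $x$ *supports* a flow if the flow paths containing $v$ carry at most $x_v$, for every $v$. Consider the polynomial-size LP
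$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_t\omega_ty_t\\
\text{subject to}\quad&\textstyle\sum_vp_vx_v\le m\tau,\\
&x\text{ supports a flow of value }y_t\text{ from }t\text{ to }r,\text{ for each terminal }t\text{ separately},\\
&x_v=0\text{ for }v\notin Q_\tau,\qquad 0\le x,y\le1.
\end{aligned}
$$
The islands that any solution energizes by time $\tau$ form a feasible point.

Solve the LP at the deadlines $1,(1+\varepsilon),(1+\varepsilon)^2,\dots$. Stop at the first one that is at least $\sum_jp_j$, and take $x=y=1$ there. Let $x(\tau),y(\tau)$ be the solution for the latest of these deadlines not exceeding $\tau$, and let both be zero for $\tau<1$. Define
$$E_t^{LP}=\int_0^\infty(1-y_t(\tau))\,d\tau\ \ge 1 .$$
The quantity $\sum_t\omega_t(1-y_t(\tau))$ is at most the weight that an optimal solution leaves unenergized at time $\tau/(1+\varepsilon)$. Integrating gives
$$\sum_t\omega_tE_t^{LP}\le(1+\varepsilon)H^*.\tag{1}$$

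In Sections 3.2 and 3.3 we fix a time scale $T>0$ and work in $Q_{bT}$ with costs $c_v=p_v/(mT)$. Every vertex then lies on a path from $r$ of total cost at most $b$. Let $d(u,v)$ be the least cost of the interior of a path from $u$ to $v$, so that
$$d(u,w)\le d(u,v)+c_v+d(v,w).$$
Distances between sets are minima over their members.

### 3.2. A clustering procedure

The procedure takes three inputs:

- at most $2s$ *tokens*, each token $a$ being placed at a terminal and having a threshold $\sigma_a\in[0,9b]$;
- a vector $x\ge0$ with $\sum_vc_vx_v\le b^2$ that supports a unit flow from each token to $r$;
- a set $U$ of vertices.

Let $S$ be a sample of $U$ with rates $\lambda x_v$. Let $S'$ be an independent sample of all vertices with rates $\mu x_v$, and put $Y=S\cup(S'\cap U)$.

Let $\rho_i=3^i/s$, and let $\ell$ be the first index with $\rho_\ell\ge9b$. For a set $K$ of tokens, possibly including $r$, define
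$$N_i(K)=\{v:\ c_v>\rho_i,\ d(K,v)\le3\rho_i\}.$$
Call $K$ *thick* in round $i$ if $x(N_i(K)\cap U)\ge1-2\varepsilon$. Call a vertex $v$ *admissible* if some token $a$ has $\sigma_a\le c_v$ and $d(a,v)\le3c_v$.

> **Algorithm 1.** Start with the root cluster $\{r\}$. In rounds $i=0,\dots,\ell$, do the following.
>
> 1. Every token with $\sigma_a\le\rho_i$ that has not yet entered enters as a cluster of its own.
> 2. While two clusters have $d(K,K')\le7\rho_i$, or $N_i(K)\cap N_i(K')$ contains some $v\in Y$, merge them. Buy a shortest path between them in the first case, and shortest paths from both to $v$ in the second.
> 3. *Export* each non-root cluster $K$ with $x(N_i(K)\setminus U)\ge\varepsilon$ by merging it into the root cluster. If $N_i(K)\setminus U$ meets $S'$, call one vertex of the intersection an *exit* and buy a shortest path from $K$ to it.
> 4. If $\Delta>\ln s$, delete every thick non-root cluster $K$ with $N_i(K)\cap Y=\emptyset$.
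>
> Return the set $R$ consisting of $S'$, the interiors of the bought paths, and all vertices of cost zero.

Ties are broken by a fixed rule. Each condition in Step 2 is witnessed by a pair of members, so the resulting partition does not depend on the order of the merges. The clusters depend on the samples only through $Y$.

The next lemma lets us treat a cluster as fixed before the costly vertices near it are sampled.

**Lemma 1.** *Let $Y^-\subseteq Y$, where every vertex of $Y\setminus Y^-$ costs more than $\rho_i$. Just before Step 4 of round $i$:*

*(a) every token present in the run on $Y^-$ is present in the run on $Y$;*

*(b) every non-root cluster $K$ of the run on $Y$ with $N_i(K)\cap(Y\setminus Y^-)=\emptyset$ is a cluster of the run on $Y^-$.*

*Proof.* Call a cluster $K$ of the run on $Y$ *shielded* in round $j\le i$ if it is the root cluster or $N_j(K)$ meets $Y\setminus Y^-$. Merging preserves this property. So does passing to round $j+1\le i$, by the assumption on costs. We show by induction over the steps that (a) holds and that every unshielded cluster is a cluster of both runs.

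Step 1 is identical in the two runs. Let $K$ be unshielded after Step 2. Its constituent clusters were unshielded, so they occur in both runs. The merges among them used no vertex of $Y\setminus Y^-$, so they merge in both runs. By (a), a pair joining $K$ to anything else in the run on $Y^-$ would also do so in the run on $Y$. Thus $K$ is a cluster of both runs.

Steps 3 and 4 treat an unshielded cluster alike in both runs. The run on $Y$ never deletes a shielded cluster, so (a) is preserved. ∎

**Lemma 2.** *Every exit is admissible and lies outside $U$. With probability $1-o(1)$, any given token is connected to $r$ or to an exit through $R$ and the admissible vertices of $S$. Moreover, $\mathbb E\,c(R)=O(\mu+\sum_a\sigma_a)$.*

*Proof.* If $K$ is a non-root cluster in round $i$, every vertex of $N_i(K)$ is admissible. This covers the exits and the vertices $v$ used in Step 2.

*Deletions.* We claim that, for any fixed ordering of the tokens,
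$$\Pr[\text{the first token present in round }i\text{ is deleted in round }i]\le q.\tag{2}$$
Suppose this event occurs, and let $K$ be the deleted cluster. Apply Lemma 1 with $Y^-=\{v\in Y:c_v\le\rho_i\}$. In the run on $Y^-$, the same token is the first one present, and its cluster is $K$.

The cluster of the first present token in that run is determined by $Y^-$, and $Y^-$ is independent of the sampling of vertices that cost more than $\rho_i$. If this cluster is thick, $S$ misses its set $N_i$ with probability at most $q$. This proves (2).

Deletions occur only when $\Delta>\ln s$. In that case $\ell+1=O(\kappa)$, so the probabilities in (2) sum to $o(1)$ over all rounds. Placing a given token first shows that it is deleted with probability $o(1)$.

*Connection.* Since $\rho_\ell\ge9b$, every token that is not deleted ends in the root cluster. Every non-root cluster is connected through bought paths and the vertices $v$ of Step 2. By induction over the merges, each token of the root cluster is connected in the same way to $r$ or to one exported cluster, which is determined by $Y$. As $S'\setminus U$ is independent of $Y$, this exported cluster has no exit with probability at most $e^{-\varepsilon\mu}=o(1)$.

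*Counting clusters.* Let $n_i$ be the number of non-root clusters at the end of round $i$. Put $X_i=\sum_{v:\,c_v>\rho_i}x_v$, so that $\sum_i\rho_iX_i\le\frac32b^2$. After Step 2, each vertex of $Y$ lies in $N_i(K)$ for at most one cluster $K$. The clusters counted by $n_i$ are of four kinds.

(i) *$K$ is not thick.* Since $K$ was not exported, $x(N_i(K))<1-\varepsilon$. Hence at least $\varepsilon$ of the unit flow from a token of $K$ avoids $N_i(K)$. Let
$$M_i(K)=\{v:\ c_v\le\rho_i,\ \rho_i<d(K,v)\le3\rho_i\}.$$
Take a flow path avoiding $N_i(K)$. Let $v''$ be its first vertex farther than $3\rho_i$ from $K$, which exists because $d(K,r)>7\rho_i$. Let $v'$ be the last earlier vertex within $\rho_i$ of $K$. The vertices strictly between them lie in $M_i(K)$. Since $c_{v'}\le\rho_i$, their total cost exceeds $\rho_i$. Therefore
$$\sum_{v\in M_i(K)}c_vx_v\ge\varepsilon\rho_i.$$

If $v\in M_i(K)$, every other cluster is farther than $3\rho_i$ from $v$ after Step 2. So $v$ lies in only one such set in round $i$, and its nearest present token is at a distance in $(\rho_i,3\rho_i]$.

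If this happens in two rounds $i<i'$, that distance has increased, because $3\rho_i\le\rho_{i'}$. The nearest present token was then deleted in some round of $[i,i')$. Order the tokens by distance from $v$ and apply (2). It follows that $v$ lies in such a set in at most $1+o(1)$ rounds in expectation. Kind (i) thus contributes at most $(1+o(1))b^2/\varepsilon$ to $\mathbb E\sum_i\rho_in_i$.

(ii) *$K$ is thick and $N_i(K)$ meets $S'\cap U$.* The expected number of these clusters is at most $\mu X_i$.

(iii) *$K$ is thick and $N_i(K)$ meets $S$ but not $S'\cap U$.* By Lemma 1, $K$ is a cluster of the run on $S\cup\{v\in S'\cap U:c_v\le\rho_i\}$. Condition on $S$ and on this part of $S'$. That run has at most $|\{v\in S:c_v>\rho_i\}|$ thick clusters whose set $N_i$ meets $S$. For each of them, $S'\cap U$ misses $N_i$ with probability at most $e^{-\mu/2}$. The expected number is therefore at most $\lambda e^{-\mu/2}X_i=O(X_i)$.

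(iv) *$K$ is thick and $N_i(K)$ misses $Y$.* Such a cluster survives only if $\Delta\le\ln s$, in which case $\Delta\le\kappa$. By Lemma 1, it is a cluster of the run on $\{v\in Y:c_v\le\rho_i\}$.

In that run, a vertex $v$ lies in $N_i(K)$ for at most $\Delta+2$ clusters. Indeed, two such clusters whose shortest paths reach $v$ through the same neighbor would be within $6\rho_i$ of each other. So the run has at most $2(\Delta+2)X_i$ thick clusters. For each of them, $S$ misses $N_i$ with probability at most $q$. The expected number is $O(\kappa qX_i)=O(X_i)$.

Altogether, $\mathbb E\sum_i\rho_in_i=O(\mu)$.

*Cost.* Each merge or export in round $i$ removes one non-root cluster and buys interiors of cost at most $7\rho_i$. A token entering in round $i$ has $\rho_i\le1/s+3\sigma_a$. Hence
$$c(R)\le c(S')+21\sum_i\rho_in_i+7\sum_a(1/s+3\sigma_a).$$
Since $\mathbb E\,c(S')\le\mu b^2$, the bound follows. ∎

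### 3.3. A priority list for one time scale

Let $\mathcal T$ be the set of terminals with $E_t^{LP}\le\Gamma T$. For $t\in\mathcal T$, put $w_t=\omega_t$ if $E_t^{LP}>T$, and $w_t=0$ otherwise.

For $h=1,\dots,b$, let $x^h$ be the average of $x(\tau)$ over $[(h-1)T,hT)$. Let $y_t^h$ be the corresponding average of $y_t(\tau)$, rounded down to a multiple of $1/b$. Then $\sum_vc_vx_v^h\le h$, and $x^h$ supports a flow of value $y_t^h$ in $Q_{bT}$. For $t\in\mathcal T$,
$$\sum_h(1-y_t^h)\le \frac{E_t^{LP}}T+1,\qquad\text{and hence}\qquad\sum_hy_t^h\ge\frac{b+1}2.\tag{3}$$

We now combine $x^1,\dots,x^b$ into a single vector $z$. The *profile* of a nonempty set $Z\subseteq\mathcal T$ is the vector $\phi$ with $\phi^h=\max_{t\in Z}y_t^h$. There are $O(1)$ profiles, and none is zero. Define
$$Z(v)=\{t\in\mathcal T:d(t,v)\le4c_v\},\qquad U_\phi=\{v:Z(v)\text{ is nonempty and has profile }\phi\}.$$
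For each profile $\phi$, choose an index $h(\phi)$ that minimizes $\sum_{v\in U_\phi}c_vx_v^h/\phi^h$ among the $h$ with $\phi^h>0$. Put $x^\phi=x^{h(\phi)}/\phi^{h(\phi)}$. Its cost is at most $b^2$.

Set $z_v=x_v^\phi$ for $v\in U_\phi$, and $z_v=0$ if $Z(v)$ is empty. By the choice of $h(\phi)$, for every $h$,
$$\sum_\phi\phi^h\sum_{v\in U_\phi}c_vz_v\le\sum_vc_vx_v^h\le h.\tag{4}$$

For $A\subseteq\mathcal T$, define
$$V(A)=\{v:Z(v)\cap A\ne\emptyset\},\qquad F(A)=\sum_{v\in V(A)}c_vz_v .$$
The function $F$ is a coverage function, so it is monotone and submodular. Summing (4) over $h$ and using (3) gives $F(\mathcal T)\le b$.

From now on, $S$ is one sample with rates $\lambda z_v$. The next lemma shows that it serves every set $A$.

**Lemma 3.** *For each $A\subseteq\mathcal T$, one can compute a random set $R_A$ with $\mathbb E\,c(R_A)=O(\mu)$ such that each $t\in A$ is connected to $r$ within $R_A\cup(S\cap V(A))$ with probability $1-o(1)$.*

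*Proof.* Each token $a$ will carry a set $Z_a\subseteq\mathcal T$ that meets $A$ and lies within distance $\sigma_a$ of $a$. If $Z_a$ has profile $\phi$, the token is placed at a terminal $t\in Z_a$ with $y_t^{h(\phi)}=\phi^{h(\phi)}$. Thus $x^\phi$ supports a unit flow from it. Initially, each $t\in A$ has a token with set $\{t\}$ and threshold 0.

Process the profiles in order of increasing coordinate sum. For profile $\phi$, run Algorithm 1 on the tokens of that profile, with the vector $x^\phi$, the set $U_\phi$, the sample $S\cap U_\phi$, and a fresh sample $S'$.

When a vertex $v$ first becomes an exit, create a token with set $Z(v)$ and threshold $9c_v$, and buy a shortest path from $v$ to it. Any two terminals of $Z(v)$ are within $9c_v$ of each other, as required. Exits are damaged islands, so there are at most $2s$ tokens in all. Let $R_A$ consist of the outputs of all runs and the interiors of these additional paths.

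Suppose $v$ is admissible in the run for $\phi$, as witnessed by token $a$. Every $t\in Z_a$ has $d(t,v)\le\sigma_a+3c_v\le4c_v$, so $Z_a\subseteq Z(v)$. Hence $Z(v)$ meets $A$, that is, $v\in V(A)$. Also, the profile of $Z(v)$ is at least $\phi$ in every coordinate. If $v$ is an exit, then $v\notin U_\phi$, so its token has a strictly larger profile and is processed later.

The sets $U_\phi$ are disjoint. The tokens of a run are therefore independent of its samples, and Lemma 2 applies conditionally on the earlier runs. Follow a terminal $t\in A$ from its token to an exit, from there to the token of that exit, and so on. Each of these $O(1)$ stages fails with probability $o(1)$. If none fails, we reach $r$.

The thresholds and the additional paths total at most 13 times the cost of the exits. The exits lie in the $O(1)$ samples $S'$, whose expected total cost is $O(\mu)$. Lemma 2 now gives the cost bound. ∎

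Next we choose the order in which the terminals are served.

**Lemma 4.** *One can compute a chain $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_n=\mathcal T$ with $n=O(1)$ and*
$$\sum_{i=1}^n w(A_i\setminus A_{i-1})\,\frac{F(A_{i-1})+F(A_i)}2\le\sum_{t\in\mathcal T}w_t\Big(\frac{E_t^{LP}}T+2\Big).\tag{5}$$

*Proof.* Group the terminals by their vectors $(y_t^h)_h$, and consider only the $O(1)$ sets $A$ that are unions of groups. Let $g$ be the least concave nondecreasing function on $[0,\infty)$ with $g(F(A))\ge w(A)$ for all these sets. Each corner of $g$, including the one at 0, is the unique point $(F(A),w(A))$ maximizing $f_\beta(A)=w(A)-\beta F(A)$ for some $\beta>0$.

If $A$ maximizes $f_\beta$ and $A'$ maximizes $f_{\beta'}$ with $\beta'<\beta$, then submodularity and monotonicity give
$$f_{\beta'}(A\cup A')-f_{\beta'}(A')\ge f_{\beta'}(A)-f_{\beta'}(A\cap A')\ge f_\beta(A)-f_\beta(A\cap A')\ge0.$$
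So $A\cup A'$ attains the same corner as $A'$, and the corners are attained by a chain. Extend this chain by $\emptyset$ and $\mathcal T$. With $W=w(\mathcal T)$, the left side of (5) equals $\int_0^\infty(W-g(u))\,du$. The integrand is nonincreasing and vanishes for $u\ge b$.

Fix $h$, choose $\theta$ uniformly in $(0,1]$, and let $A=\{t:y_t^h\ge\theta\}$. Then $\mathbb E\,w(A)=\sum_tw_ty_t^h$, and $\mathbb E\,F(A)\le h$ by (4). Jensen's inequality yields $g(h)\ge\sum_tw_ty_t^h$. The integral is therefore at most $W+\sum_{h}\sum_tw_t(1-y_t^h)$, and (3) completes the proof. ∎

It remains to serve each block $A_i\setminus A_{i-1}$ halfway through its work, on average. We use the following fact. A tree of total vertex weight $\Sigma$ has a set of at most $\mu$ vertices whose removal leaves pieces of weight at most $\Sigma/\mu$. To find it, repeatedly select a deepest vertex whose subtree weighs more than $\Sigma/\mu$ and cut that subtree off.

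> **Algorithm 2.** Compute the chain, draw $S$, and list $R=\bigcup_iR_{A_i}$ first. For $i=1,\dots,n$, let $S_i=S\cap(V(A_i)\setminus V(A_{i-1}))$ and do the following.
>
> 1. Take a spanning tree of the component of $r$ in $R\cup(S\cap V(A_i))$. Declare its terminals in $A_i\setminus A_{i-1}$ *served*.
> 2. Give weight $c_v$ to its vertices in $S_i$ and weight 0 to the others. Select at most $\mu$ separating vertices as above. For each, list a path of cost at most $b$ from $r$ to it.
> 3. List the pieces in uniformly random order, and then the rest of $S_i$.
>
> Omit repeated vertices. If the list costs more than $2\lambda b$, return the empty list instead and declare no terminal served.

**Proposition 2.** *The list costs at most $2\lambda b$, and each $t\in\mathcal T$ is served with probability $1-o(1)$. A served terminal $t$ is connected to $r$ by a prefix of some cost $D_t$. For large $\lambda_0$,*
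$$\mathbb E\sum_{t\text{ served}}w_tD_t\le\lambda\sum_{t\in\mathcal T}w_t\Big(\frac{E_t^{LP}}T+3\Big).$$

*Proof.* The cost $c(S)$ has mean at most $\lambda b$. Since each $c_v\le b$, its variance is at most $\lambda b^2$. The rest of the list has expected cost $O(\mu)$. By the inequalities of Chebyshev and Markov, the list is discarded with probability $o(1)$. Lemma 3 then gives the probability of service.

Let $t\in A_i\setminus A_{i-1}$ be served. Every piece contains $r$ or is adjacent to a separating vertex, so $t$ is connected once the separating paths and its own piece are listed. Any other piece comes earlier with probability $1/2$. Averaged over the order of the pieces, $D_t$ is at most
$$c(R)+n\mu b+c(S\cap V(A_{i-1}))+\Big(\frac12+\frac1\mu\Big)c(S_i).$$
The expectation of this expression is at most $\frac\lambda2\big(F(A_{i-1})+F(A_i)\big)+O(\mu)$. The last term is at most $\lambda$ for large $\lambda_0$, and (5) finishes the proof. ∎

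### 3.4. The algorithm and its performance bound

> **Algorithm 3.** Choose $\iota$ uniformly from $\{1,\dots,1/\varepsilon\}$ and put $T_k=2^{-\iota}\Gamma^k$. In phases $k=0,1,\dots$, run Algorithm 2 independently with $T=T_k$. In the first phase with $T_k\ge\sum_jp_j$, instead list all islands, declare all terminals served, and stop. Concatenate the lists, omit repetitions, and apply Proposition 1.

**Theorem 1.** *For every $\varepsilon>0$, there is a randomized polynomial-time algorithm that, for any number of crews, returns a solution with*
$$\mathbb E\,H\le\big((1+\varepsilon)\ln\kappa+O_\varepsilon(1)\big)H^*.$$

*Proof.* The list of the last phase has cost at most 1, so it also satisfies the conclusions of Proposition 2. For a terminal $t$, let $k=k(t)$ be the phase with $T_k<E_t^{LP}\le\Gamma T_k$. The value $T_{k(t)}$ is uniform over the $1/\varepsilon$ largest powers of two below $E_t^{LP}$. Hence $\mathbb E\,T_{k(t)}\le2\varepsilon E_t^{LP}$.

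Condition on $\iota$. If $t$ is served in phase $k$, Proposition 1 gives
$$E_t\le2\lambda b\sum_{j<k}T_j+T_kD_t+bT_k\le T_kD_t+7\lambda T_k,$$
where we used $b\le3(\Gamma-1)$ and $b\le\lambda$.

Otherwise, $t$ is next served in some phase $k+j$ with $j\ge1$. It belongs to $\mathcal T$ in every phase from $k$ onward, so this has probability at most $\delta^j$ with $\delta=o(1)$. In that case $E_t\le5\lambda b\Gamma^jT_k$. For large $\lambda_0$, these cases together contribute at most $\lambda T_k$ to $\mathbb E\,E_t$.

Summing over the terminals, and using Proposition 2 and (1),
$$\mathbb E\,H\le\lambda\sum_t\omega_t\big(E_t^{LP}+11\,\mathbb E\,T_{k(t)}\big)\le(1+22\varepsilon)(1+\varepsilon)\lambda H^*.$$
Fix $\lambda_0$ large enough in terms of $\varepsilon$, and rescale $\varepsilon$. There are polynomially many LPs and phases, and each phase makes $O(1)$ calls to Algorithm 1. ∎

## 4. A Matching Lower Bound

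We use two results on set cover.

- Trevisan [18]: when all sets have at most $B$ elements, approximation within $\ln B-O(\ln\ln B)$ is NP-hard.
- Dinur and Steurer [19]: with $N$ elements and polynomially many sets, approximation within $(1-\gamma)\ln N$ is NP-hard for every $\gamma>0$.

**Lemma 5.** *Let $0<\varepsilon<1/2$ and let $L\ge4/\varepsilon$ be an integer. Let $\mathcal F$ be a set system on $u\ge2$ elements that has a cover of size $k$. There is a one-crew instance with positive weights,*
$$2^L\le s\le(|\mathcal F|+1)u^{L+1}\qquad\text{and}\qquad\Delta\le1+\max_{G\in\mathcal F}|G|,$$
*such that any solution of harm at most $\alpha H^*$ yields at most $\alpha k/(1-\varepsilon)^2$ sets that leave at most $u/(\varepsilon^2L)$ elements uncovered. Both transformations take time polynomial in $s$.*

*Proof.* For each word $a$ of length at most $L$ over the elements, create an undamaged *junction*. The empty word is the source. For $|a|<L$ and $G\in\mathcal F$, create an island $(a,G)$ with one damaged line of repair time $u^{-|a|}$. Join it to junction $a$ and to the junctions $ae$ with $e\in G$. Scaling makes the repair times integral.

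Each junction of length $L$, called a *leaf*, has weight $u^{-L}$. The other islands share a total weight of $1/(L|\mathcal F|)$.

*The optimum is small.* Visit the words in depth-first order, repairing at each word $a$ with $|a|<L$ the $k$ islands of the cover. Then repair everything else. The cover islands of level $i$ have total workload $k$. On average, a uniformly random leaf waits for at most a fraction $(1+u^{-i})/2$ of them. So the leaves contribute at most $k(L/2+1)$ to the harm. The total workload is $L|\mathcal F|$, so the other islands contribute at most 1. Thus
$$H^*\le k(L+4)/2\le(1+\varepsilon)kL/2.$$

*A good solution gives a partial cover.* Let $\tau(\zeta)$ be the first time at which leaves of total weight at least $\zeta$ are energized. The harm is at least $\int_\varepsilon^1\tau(\zeta)\,d\zeta$, while $\int_\varepsilon^1\zeta\,d\zeta=(1-\varepsilon^2)/2$. Hence some $\zeta\ge\varepsilon$ has
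$$\tau(\zeta)\le\zeta\,\alpha kL/(1-\varepsilon).$$

Consider the network at this time. Let $\mathcal F_a$ consist of the sets $G$ for which $(a,G)$ is repaired, and let $\eta_a$ be the fraction of elements that $\mathcal F_a$ leaves uncovered. Let $\zeta_i$ be the fraction of junctions of length $i$ that are energized.

Junction $ae$ is energized only if $a$ is energized and $\mathcal F_a$ covers $e$. Therefore $\zeta_{i+1}\le\zeta_i-\sum u^{-i}\eta_a$, where the sum is over the energized junctions of length $i$. In particular, $\zeta_i\ge\zeta$ for all $i$. Summing over all energized junctions with $|a|<L$, we obtain
$$\sum_au^{-|a|}\ge\zeta L,\qquad\sum_au^{-|a|}\eta_a\le1,\qquad\sum_au^{-|a|}|\mathcal F_a|\le\tau(\zeta).$$

Choose such a junction with probability proportional to $u^{-|a|}$. Then $\mathbb E|\mathcal F_a|\le\alpha k/(1-\varepsilon)$ and $\mathbb E\,\eta_a\le1/(\varepsilon L)$. By Markov's inequality,
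$$\Pr\big[|\mathcal F_a|>\alpha k/(1-\varepsilon)^2\big]<1-\varepsilon,\qquad\Pr\big[\eta_a>1/(\varepsilon^2L)\big]\le\varepsilon.$$
So some junction avoids both events. To find a suitable family, inspect all junctions at all completion times and take the smallest $\mathcal F_a$ with $\eta_a\le1/(\varepsilon^2L)$. ∎

**Theorem 2.** *Fix $\gamma\in(0,1)$. The following statements hold even for one crew.*

*(a) For every sufficiently large constant $\Delta$, approximating the harm within $(1-\gamma)\ln\Delta$ is NP-hard.*

*(b) No randomized polynomial-time algorithm has ratio $(1-\gamma)\ln\ln s$ for all large $s$, unless every problem in NP has a randomized quasi-polynomial-time algorithm.*

*Proof.* Choose $\varepsilon$ so small that $\beta:=(1-\gamma)(1+\varepsilon)/(1-\varepsilon)^2<1$. Consider a set cover instance with $N$ elements and optimum $k$.

(a) Let all sets have size at most $B=\Delta-1$. Apply Lemma 5 with the constant $L=\lceil4B/\varepsilon^2\rceil$. At most $N/B\le k$ elements remain uncovered, and we cover them one by one. The resulting cover has at most $(\beta\ln\Delta+1)k$ sets. For large $\Delta$, this ratio is NP-hard to achieve by [18].

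(b) By repeating the algorithm and keeping the best solution, we may assume, after halving $\gamma$, that it attains its ratio with high probability. Let $L=\lceil(\ln N)^{1/\varepsilon}\rceil$. Apply Lemma 5 repeatedly to the uncovered elements until at most one remains. This takes at most $1+\ln N/\ln(\varepsilon^2L)$ iterations.

Each instance has $s\le N^{O(L)}$, which is quasi-polynomial, and so $\ln\ln s\le(1+\varepsilon)\ln L+O(1)$. The cover has size at most
$$1+k\big(\beta\ln L+O(1)\big)\Big(1+\frac{\ln N}{\ln(\varepsilon^2L)}\Big)=(\beta+o(1))\,k\ln N$$
as $N\to\infty$. The claim follows from [19]. ∎

## 5. Conclusion and Future Work

With tie switches, the best approximation ratio for the harm is asymptotically $\ln\Delta$ in terms of the number of switches per damaged island, and $\ln\ln s$ in terms of the number of islands. Neither threshold depends on the number of crews. Partial automation, which leaves the known guarantees unchanged in radial networks, therefore rules out a constant ratio once reconfiguration is allowed.

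A practical algorithm would need a far smaller additive constant than ours. It would also be useful to know what remains possible when feeder capacities limit the load that a tie switch can pick up.
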